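# Unsupervised Learning Lifts Every RL Algorithm at Dimension-Free Cost Exactly When Its Ambiguity Is Amenable

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised learning recovers a latent state only on the training distribution, and only up to a group of transformations such as relabelings, rotations or linear maps. We determine when this is enough for exploration. If the group is amenable, every reinforcement learning algorithm for the latent problem can be simulated on rich observations using an offline unsupervised learning oracle. The number of episodes depends only on the horizon, the accuracy and the sample complexities of the two components, and it is polynomial when they are. The latent space may be exponentially large or continuous, and the dynamics are arbitrary. If the group is not amenable, no such bound holds for states with many components, each identified up to the group. For blockwise linear ambiguity, the cost can be exponential in the horizon even with two actions.

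## 1 Introduction

A reinforcement learning (RL) agent that acts on images or text cannot explore its observation space directly. A common remedy is to learn a compact state from unlabeled data, explore with that state, and retrain as new data arrive (Bellemare et al., 2016; Tang et al., 2017).

Feng et al. (2020) proved that this procedure is efficient when there are few latent states. They assume an oracle that recovers the states up to a permutation, and they combine it with any tabular algorithm. They asked whether exploration by unsupervised learning is efficient for general learners, RL algorithms and problem structures.

Their analysis needs states that recur, which fails in factored and continuous latent spaces. In such spaces the ambiguity of the learner also takes other forms. Identifiability theorems recover the state up to coordinatewise transformations, rotations or linear maps (Khemakhem et al., 2020; Zimmermann et al., 2021; Roeder et al., 2021). We therefore study the following question.

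<p align="center"><i>For which ambiguities can unsupervised learning replace access to the latent state, for <b>every</b> RL algorithm?</i></p>

**Our Contributions.** We consider an oracle that recovers the state approximately, on its training distribution, up to a group $G$.

- If $G$ is *amenable*, we simulate any latent algorithm in total variation, with no dependence on the state space, the action space or the dynamics (Theorem 1). This covers all finite groups, rotations in any dimension, and Euclidean motions. The theorem of Feng et al. is the case of a tabular algorithm and the symmetric group.
- Amenability is necessary. For every other $G$, states with $D$ components can require $D^{1/2-o(1)}$ episodes on a two-step problem that a latent algorithm solves without training (Theorem 2). This gives an exact characterization (Corollary 2).
- Blockwise linear ambiguity can cost $2^{\Omega(H)}$ episodes with two actions and horizon $H$ (Theorem 3). On discrete spaces, a cost polynomial in the dimension always suffices for linear groups (Theorem 4).

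**Main Challenge and Our Technique.** Each call to the oracle may return new coordinates. Feng et al. match them against stored examples of every state, and they bound the number of calls per episode by the number of states. Neither step works when states do not recur. Matching only the states seen in the current run is unsafe. The coordinates then depend on the run, while the latent algorithm is guaranteed to work only in coordinates fixed beforehand.

Our framework does no matching. We average the latent algorithm over $G$, which gives a rule that is unchanged when one group element acts on the entire history. Each step can then decode the history afresh with its own decoder. We train these decoders one step at a time, on independent executions of the whole algorithm. A localized coupling shows that the decoding errors add up and do not compound.

For the lower bound, non-amenability supplies finitely many statistical tests. In any coordinates at least one test works, yet each test fails in suitable random coordinates. Our environment lets the agent inspect its coordinates and choose its tests. By the time the oracle can decode the outcome of that choice, it has moved to coordinates that defeat it.

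## 2 Related Work

Most guarantees for rich observations concern a tabular latent space (Du et al., 2019; Misra et al., 2020). The oracles that this setting requires are studied by Golowich et al. (2024) and Rohatgi and Foster (2025). Larger latent spaces have been treated one model at a time, including linear control (Mhammedi et al., 2020), factored dynamics (Misra et al., 2021) and Lipschitz dynamics (Song et al., 2024).

The closest general results are those of Amortila et al. (2024). They show that a realizable decoder class alone does not preserve tractability, and they give two reductions to latent algorithms. The first uses an online oracle and reveals the true states after each episode. The second requires coverability and a latent algorithm that tolerates corruption. We need none of these assumptions, and assume identifiability up to $G$ instead. Restarting the latent algorithm with fixed decoders also appears in their work.

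Ahuja et al. (2022) describe the ambiguity of representation learning through symmetries. Locatello et al. (2019) question whether reducing it helps downstream tasks. Equivariant RL (van der Pol et al., 2020) assumes that the environment itself is symmetric, which we do not.

Several tools are borrowed. Averaging over an amenable group is the idea of the Hunt–Stein theorem (Kiefer, 1957; Bondar and Milnes, 1981). Training one step at a time is the forward training of Ross and Bagnell (2010). Adding noise to obtain continuity in total variation appears in Block et al. (2023). Lemma 3 is a form of Dixmier's (1950) criterion, and generating sets with nilpotent proper subsets are used by Farb (2009). Theorem 4 uses a leave-one-out argument (Haussler et al., 1994).

Classical examples show that invariant rules can be poor for non-amenable groups (Stone, 1976). They do not give our lower bound, because a trained decoder fixes coordinates and the learner need not be invariant.

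## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $u_{1:t}=(u_1,\dots,u_t)$. Total variation distance is $\mathrm{TV}$. Groups act on tuples entrywise, and the distance between tuples is the sum of the entrywise distances.

**Block Markov Decision Process.** A BMDP has a separable metric space $(\mathcal S,d)$ of latent states, a finite action set $\mathcal A$, an observation space $\mathcal X$ and a horizon $H$. An episode starts from a random state $s_1$. At step $h$ the agent sees $x_h\sim q(\cdot\mid s_h)$ and plays $a_h$. The reward $r_h$ and the next state then follow a law determined by $(h,s_h,a_h)$. Distinct states emit disjoint sets of observations.

Rewards lie in a fixed countable subset of $[0,1]$. A real reward can be replaced by a coin with that bias. We write $M$ for the latent MDP and $V^*$ for its optimal value. We call $\mathcal S$ *discrete* if it is countable and $d(s,s')=\mathbf 1\{s\ne s'\}$.

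**Policy.** A policy $\phi$ may use internal randomness and all observations, actions and rewards of the current episode. Its value satisfies $V^\phi\le V^*$, and it is $\varepsilon$-optimal if $V^\phi\ge V^*-\varepsilon$.

**Gauge.** We fix a known group $G$ of isometries of $\mathcal S$ and call its elements *gauges*. On a discrete space, $G$ can be any group of permutations.

## 4 A Framework for Arbitrary Latent Algorithms

### 4.1 Unsupervised Learning Oracle and Latent Algorithm

**Definition 1 (Oracle for $G$).** An oracle $\mathcal{ULO}$ with rate $g$ receives $n$ independent episodes of an arbitrary policy and returns a decoder $f:\mathcal X\to\mathcal S$. For some hidden $\alpha\in G$, which may depend on the data,
$$\mathbb E\min\Big\{1,\sum_{h=1}^H d\big(f(x_h),\alpha s_h\big)\Big\}\le g(n).$$
The expectation is over the training and a fresh episode of the same policy.

Nothing is promised off the training distribution, and the gauges of different calls are unrelated.

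**Definition 2 (Latent algorithm).** A latent algorithm $\mathscr A$ plays $K$ episodes, whose steps we number $t=1,\dots,T$ with $T=HK$. At each step it is handed a state $u_t$ and takes a reading $y_t\sim\kappa(\cdot\mid u_t)$, where
$$\mathrm{TV}\big(\kappa(\cdot\mid u),\kappa(\cdot\mid u')\big)\le d(u,u').$$
It chooses $a_t$ from its readings and its past actions and rewards in any way.

The algorithm *runs in gauge $\alpha$* if it is handed $u_t=\alpha s_t$. We write $P_\alpha$ for the resulting law of the transcript $(s_t,x_t,a_t,r_t)_{t\le T}$. It is *$\varepsilon$-correct up to $G$* if, in every gauge, its last episode has expected return at least $V^*-\varepsilon$.

On a discrete space one can take $y_t=u_t$, so every algorithm qualifies. Appendix C handles algorithms that read continuous states exactly. Running in gauge $\alpha$ amounts to running on a relabeled copy of $M$. Hence an algorithm for a class of MDPs closed under $G$ is correct up to $G$, if it spends its last episode playing its output policy.

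**Definition 3 (Amenability).** A *mean* is a linear functional $\mathfrak m$ on the bounded real functions on $G$ with $\mathfrak m[F]\le\sup F$. The group is *amenable* if some mean satisfies
$$\mathfrak m_\alpha\big[\psi(\alpha\beta u)\big]=\mathfrak m_\alpha\big[\psi(\alpha u)\big]$$
for all $\beta\in G$, all finite tuples $u$ of states, and all bounded Lipschitz $\psi$.

This is the usual notion for the topology of pointwise convergence (Pestov, 2006). It holds for finite, compact and solvable groups, and for Euclidean motions. It also holds for all permutations of a countable set and for the orthogonal group of a separable Hilbert space. It fails for $\mathrm{SL}_k(\mathbb Z)$ acting on the discrete space $\mathbb Z^k$ when $k\ge2$.

### 4.2 The Framework

Let $w_t(a_{1:t}\mid u_{1:t},r_{1:t-1})$ be the probability that $\mathscr A$ plays $a_{1:t}$ when handed these states and rewards. Set $\bar w_0=1$ and
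$$\bar w_t(a_{1:t}\mid u_{1:t},r_{1:t-1})=\mathfrak m_\alpha\big[w_t(a_{1:t}\mid \alpha u_{1:t},r_{1:t-1})\big].$$
By linearity, $\sum_{a_t}\bar w_t=\bar w_{t-1}$. So
$$\bar\pi_t(a_t\mid u_{1:t},a_{1:t-1},r_{1:t-1})=\bar w_t/\bar w_{t-1}$$
is a distribution over actions. We take it to be uniform when the denominator vanishes. By Definition 3, replacing $u_{1:t}$ with $\beta u_{1:t}$ does not change $\bar\pi_t$.

> **Algorithm 1: Lifting a latent algorithm**
>
> 1. For $t=1,\dots,T$:
>    - Call $\texttt{Play}(f_1,\dots,f_{t-1})$ independently $n$ times. Keep one uniformly random episode from each call.
>    - Let $f_t$ be the output of $\mathcal{ULO}$ on the kept episodes.
> 2. Perform the final run $\texttt{Play}(f_1,\dots,f_T)$.

> **Algorithm 2: $\texttt{Play}(f_1,\dots,f_j)$**
>
> Play $K$ fresh episodes. At step $t$:
>
> 1. If $t\le j$, set $u_i=f_t(x_i)$ for **all** $i\le t$, and draw $a_t\sim\bar\pi_t(\cdot\mid u_{1:t},a_{1:t-1},r_{1:t-1})$.
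> 2. Otherwise draw $a_t$ uniformly.

Our main guarantee says that the final run behaves like $\mathscr A$ with access to the latent state.

**Theorem 1.** *Let $G$ be amenable, let $\mathscr A$ be any latent algorithm, and let $\delta\in(0,1)$. Choose $n$ with*
$$g(n)\le\frac{\delta^2}{9H^2K^3}.$$
*Algorithm 1 uses $HK^2n+K$ episodes. Let $Q$ be the law of its final transcript given the decoders. There is a law $\bar P$, which is a limit in total variation of finite mixtures of the laws $P_\alpha$, such that*
$$\mathbb E\,\mathrm{TV}(Q,\bar P)\le\delta .$$
*If $\mathcal S$ is discrete, $g(n)\le\delta/(HK^2)$ suffices.*

Thus any event that has probability at least $p$ in every gauge has probability at least $p-\delta$ in the final run. For learning a policy we obtain the following.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$. Suppose $G$ is amenable, $\mathscr A$ is $\varepsilon$-correct up to $G$, and $g(n)\le\varepsilon^2/(9H^4K^3)$. With probability at least $1-\delta$, a $5\varepsilon$-optimal policy for the BMDP can be found using*
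$$O\Big(\big(HK^2n+H^2\varepsilon^{-2}\log(2/\delta)\big)\log(2/\delta)\Big)$$
*episodes.*

The proofs are in Appendix A.

On discrete spaces, correctness up to $G$ cannot be weakened. Take $x=\alpha s$ and let the oracle return the identity map. A learner that succeeds for all emissions and oracles is then itself a latent algorithm that succeeds in every gauge. So, for amenable $G$ and oracles of polynomial sample complexity, a class of MDPs is polynomially learnable from observations if and only if its closure under $G$ is polynomially learnable from states.

## 5 The Necessity of Amenability

Let $G$ act by isometries on a separable metric space $\mathcal Z$. We consider states with many components, each carrying its own ambiguity. A state in $\mathcal S_D$ has $D$ *slots*, and each slot holds a finite, possibly empty, list of points of $\mathcal Z$. The group $G^D$ applies one element of $G$ to each slot. Two states are at distance 1 if their lists differ in length in some slot. Otherwise their distance is the sum of the entrywise distances, capped at 1.

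In the lower bounds, a *learner* knows $M$ and has unlimited computation. It may call the oracle any number of times on observations it has collected, and it may apply the returned decoders to such observations. It cannot inspect the decoders in any other way.

**Theorem 2.** *Suppose $G$ is not amenable. For every $J\ge2$ there is a latent MDP on $\mathcal S_D$, with $D=O_G(J^2\log^3J)$, $H=2$ and $V^*=1$, such that:*

1. *Some latent algorithm with $K=1$ is $0.01$-correct up to $G^D$.*
2. *For every learner, there are emissions and an oracle for $G^D$ with $g(n)\le1/n$ under which the expected return of the learner's $J$-th episode is at most $0.51$.*

**Corollary 2.** *The following are equivalent.*

1. *$G$ is amenable.*
2. *The guarantee of Corollary 1 can be achieved for $G^D$ on $\mathcal S_D$, for all $D$ and all latent MDPs, with a number of episodes that depends only on $K,H,\varepsilon,\delta$ and $g$.*

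The action set in Theorem 2 grows with $J$. For linear groups of large dimension, two actions are enough.

**Theorem 3.** *Let $H\ge3$ and $k=2^{H-1}$, and let $G=\mathrm{SL}_k(\mathbb Z)$ act on the discrete space $\mathbb Z^k$. For some $D$, there is a latent MDP on $\mathcal S_D$ with two actions and horizon $H$ for which both conclusions of Theorem 2 hold for every $J<2^{H-2}$.*

Linear ambiguity can still be handled by paying for the dimension. The *stabilizer* of a set of states is the subgroup that fixes each of them.

**Theorem 4.** *Let $\mathcal S$ be discrete, and suppose that every chain of stabilizers in $G$ has at most $\Lambda$ strict inclusions. Let $m=\lceil2\Lambda HK/\delta\rceil$ and $g(n)\le\delta/(4(m+1)HK^2)$. Every latent algorithm can be simulated using $HK^2(n+m)+K$ episodes so that $\mathbb E\,\mathrm{TV}(Q,P_\alpha)\le\delta$, where $\alpha$ is fixed before the final run.*

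If $G$ consists of $k\times k$ matrices, then $G^D$ has $\Lambda\le kD$, since a stabilizer depends only on the span of the vectors seen in each slot. For $\mathrm{SL}_2(\mathbb Z)$, the worst-case cost therefore lies between $D^{1/2-o(1)}$ and $\mathrm{poly}(D)$. For rotations it does not depend on $D$. The proofs are in Appendix B.

## 6 Conclusion

Amenability decides whether an unsupervised learner can stand in for the latent state at a cost independent of the size of the problem. No structure in the dynamics is needed beyond what the latent algorithm itself requires.

Theorem 1 bounds episodes and not running time. A general mean need not be computable, although Appendix C gives efficient implementations for relabelings and disentangled factors. We have not optimized the dependence on $K$. It also remains open which groups admit a cost polynomial in $|\mathcal A|$ and independent of $D$.

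## Broader Impact

This work is theoretical. Its guarantees assume an oracle satisfying Definition 1, and they cover the final run but not the training runs. Both points matter in applications where exploration can cause harm.

## A Proofs for the Upper Bound

Let $\bar P$ be the law of the transcript when $\bar\pi$ is given the true states. Lemma 1 shows that $\bar P$ is a limit of mixtures of the laws $P_\alpha$. Lemma 2 shows that decoding the history afresh barely changes the next action, on histories where the decoder is accurate. We then couple $Q$ with $\bar P$ and charge the inaccurate histories to $Q$, the distribution on which the decoder was trained.

**Lemma 1.** *There are finitely supported distributions $\nu_1,\nu_2,\dots$ on $G$ with the following property. Let $v:\mathcal S\times\mathcal X\to\mathcal S$ be measurable. Draw $\alpha\sim\nu_j$ and hand $\mathscr A$ the states $\alpha v(s_t,x_t)$. As $j\to\infty$, the law of the transcript converges in total variation to the law obtained by giving $\bar\pi$ the states $v(s_t,x_t)$.*

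*Proof.* By the condition on $\kappa$, each $w_t$ is 1-Lipschitz in $u_{1:t}$. Since $G$ acts by isometries, the same holds for its translates, their averages and $\bar w_t$.

For bounded functions $F_1,\dots,F_p$ on $G$, the vector $(\mathfrak m[F_i])_i$ lies in the closed convex hull of the vectors $(F_i(\alpha))_i$. Otherwise a separating linear combination $F$ would have $\mathfrak m[F]>\sup F$.

Enumerate the countably many tuples $(t,a_{1:t},u_{1:t},r_{1:t-1})$ whose states belong to a fixed countable dense set. Choose $\nu_j$ so that $\mathbb E_{\alpha\sim\nu_j}w_t(a\mid\alpha u,r)$ is within $1/j$ of $\bar w_t(a\mid u,r)$ on the first $j$ tuples. The Lipschitz bound extends this convergence to all tuples.

Take as reference measure the law of the transcript under uniformly random actions. The laws in the statement have densities $|\mathcal A|^T\,\mathbb E_{\alpha\sim\nu_j}w_T(a\mid\alpha u,r)$ and $|\mathcal A|^T\bar w_T(a\mid u,r)$, where $u_t=v(s_t,x_t)$. Dominated convergence completes the proof. ∎

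**Lemma 2.** *Fix a decoder $f$, a gauge $\alpha$, a step $t$ and $\eta>0$. Let $E$ be the event that $\sum_{i\le t}d(f(x_i),\alpha s_i)\le\eta$. Let $\Delta$ be the total variation distance between the action distributions of $\bar\pi_t$ on $s_{1:t}$ and on $(f(x_i))_{i\le t}$, with the same past actions and rewards. Then*
$$\mathbb E_{\bar P}[\mathbf 1_E\,\Delta]\le2\eta .$$

*Proof.* Put $s_i'=\alpha^{-1}f(x_i)$ and $d_i=d(s_i,s_i')$, so that $E=\{\sum_{i\le t}d_i\le\eta\}$. By invariance, $\bar\pi_t$ acts the same on $(f(x_i))_{i\le t}$ and on $s'_{1:t}$. Let $P'$ be the law of the transcript when $\bar\pi$ is given the states $s_i'$ at every step.

Fix $\beta\in G$. Run two copies of $\mathscr A$, handing $\beta s_i$ to the first and $\beta s_i'$ to the second. While their readings agree, give them the same actions and environment draws, and couple their next readings maximally. Given agreement before step $i$ and the pair $(s_i,x_i)$, the readings differ at step $i$ with probability at most $d_i$.

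So the probability that they first differ at a step $i$ with $d_1+\dots+d_i\le\eta$ is at most $\eta$. Outside this event, either the two transcripts agree through $a_t$, or both lie outside $E$. Their laws through $a_t$, restricted to $E$, are therefore within $2\eta$ in $L^1$. Averaging over $\beta\sim\nu_j$ and applying Lemma 1 gives the same bound for $\bar P$ and $P'$.

Let $p,p'$ be the densities of the history just before $a_t$ under $\bar P,P'$, and let $\pi,\pi'$ be the corresponding action distributions. We have shown that
$$\int_E\sum_a|p\,\pi(a)-p'\pi'(a)|\le2\eta,\qquad\text{and hence}\qquad\int_E|p-p'|\le2\eta .$$
Since $p\,|\pi(a)-\pi'(a)|\le|p\,\pi(a)-p'\pi'(a)|+\pi'(a)\,|p-p'|$, it follows that $2\int_Ep\,\Delta\le4\eta$. ∎

*Proof of Theorem 1.* There are $T=HK$ stages, each with $n$ runs of $K$ episodes, followed by the final run. Lemma 1 with $v(s,x)=s$ shows that $\bar P$ has the stated form.

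Let $\alpha_t$ be the hidden gauge of $f_t$, and set $\eta=\delta/(3T)$. Define $E_t$ and $\Delta_t$ as in Lemma 2 for the pair $(f_t,\alpha_t)$.

Condition on the training. Couple the final run with a run of law $\bar P$, sharing environment draws and coupling actions maximally while the runs agree. On the event of agreement so far, the sub-probability law of the common history is dominated by both $\bar P$ and $Q$. Therefore
$$\mathrm{TV}(Q,\bar P)\le\sum_{t=1}^T\Big(\mathbb E_{\bar P}[\mathbf 1_{E_t}\Delta_t]+Q(E_t^c)\Big)\le2T\eta+\sum_{t=1}^TQ(E_t^c).\tag{1}$$

Given $f_1,\dots,f_{t-1}$, an episode kept at stage $t$ is an episode of a randomized policy. The earlier episodes of its run act as that policy's internal randomness. So Definition 1 applies.

The final run up to $x_t$ is distributed as a fresh call to $\texttt{Play}(f_1,\dots,f_{t-1})$ up to $x_t$. Each of the $K$ episodes of such a call is kept with probability $1/K$, and $\min\{1,\cdot\}$ is subadditive. Hence
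$$\mathbb E\min\Big\{1,\sum_{i\le t}d\big(f_t(x_i),\alpha_ts_i\big)\Big\}\le Kg(n)\le\eta^2.\tag{2}$$
Markov's inequality gives $\mathbb E\,Q(E_t^c)\le\eta$, so the expectation of (1) is at most $3T\eta=\delta$.

If $\mathcal S$ is discrete, $E_t$ says that $f_t(x_i)=\alpha_ts_i$ for all $i\le t$. Then $\Delta_t=0$ on $E_t$, and the first inequality in (2) gives $\mathbb E\,Q(E_t^c)\le Kg(n)$. The total is at most $TKg(n)$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with simulation error $\varepsilon/H$. Freeze the decoders and the first $K-1$ episodes of the final run. The rule for the last episode is then a policy $\phi$ that can be reused.

Under $\bar P$ the last episode has expected return at least $V^*-\varepsilon$, so $\mathbb E[V^*-V^\phi]\le2\varepsilon$. By Markov's inequality, $\phi$ is $4\varepsilon$-optimal with probability at least $1/2$. Repeat the procedure $\lceil\log_2(2/\delta)\rceil$ times. Estimate each value to within $\varepsilon/2$ by Hoeffding's inequality, with total failure probability $\delta/2$, and return the policy with the best estimate. ∎

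## B Proofs for Non-Amenable Groups

We first extract the tests from non-amenability, then build the environment, and finally construct the oracles.

**Lemma 3.** *Suppose $G$ is not amenable on $\mathcal Z$. Then there are $k\ge2$, $\theta>0$, a tuple $u$, elements $\beta_1,\dots,\beta_k\in G$ with $\beta_iu\ne u$, and $(1/k)$-Lipschitz functions $\psi_i:\mathcal Z^{|u|}\to[0,1]$ such that*
$$\frac1k\sum_{i=1}^k\big[\psi_i(\alpha\beta_iu)-\psi_i(\alpha u)\big]\ge\theta\qquad\text{for every }\alpha\in G.\tag{3}$$

*Proof.* Let $\mathcal V$ be the span of the functions $\alpha\mapsto\psi(\alpha\beta u)-\psi(\alpha u)$ from Definition 3. Suppose $\sup F\ge0$ for all $F\in\mathcal V$. The Hahn–Banach theorem then extends the zero functional on $\mathcal V$ to a linear functional dominated by $\sup$. This is a mean satisfying Definition 3, a contradiction.

So, after changing sign, some $F\in\mathcal V$ has $\inf F>0$. Concatenate the finitely many tuples that occur in $F$ into one tuple $u$, and absorb the coefficients into the functions $\psi_i$. Drop the terms with $\beta_iu=u$, which vanish. If one term remains, duplicate it. Finally, scale all $\psi_i$ by a common small positive number and add $1/2$. ∎

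**The environment.** Let $\beta_0$ be the identity. Take integers $N$, $m$ and $W\ge(k+1)m$, and divide $D=NW$ slots into $N$ *channels* of $W$ slots. Slots not mentioned below are empty.

- **First state.** In each channel, for each $i\in\{0,\dots,k\}$, there are $m$ slots holding $i+1$ copies of $\beta_iu$. These $(k+1)m$ slots are chosen uniformly without replacement.
- **First action.** The agent chooses $c\in[k]^N$ and receives no reward.
- **Second state.** Each channel $\ell$ draws a fair bit $b_\ell$. Then $m$ newly drawn uniform slots of the channel hold $c_\ell+1$ copies of $\beta_{c_\ell}^{\,b_\ell}u$.
- **Second action.** The action is read as a bit, say the parity of its first coordinate. The reward is 1 if this bit equals $b_1\oplus\dots\oplus b_N$, and 0 otherwise.

The lengths of the lists in the second state determine $c$. Their contents determine $b$, because $\beta_iu\ne u$. So this is an MDP with $V^*=1$ and finitely many reachable states.

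**Lemma 4.** *For a suitable $m=O(\theta^{-2}\log(kN))$, some latent algorithm with $K=1$ is $0.01$-correct up to $G^D$.*

*Proof.* The reading reports the length of each list. For each list of length at least $|u|$, it also reports $k$ independent coins, whose biases are $\psi_1,\dots,\psi_k$ evaluated on the first $|u|$ entries. The Lipschitz bounds in Lemma 3 give the condition on $\kappa$.

Fix a gauge $(\alpha_j)_{j\le D}$ and a channel $\ell$. Let $\mu_i^0$ and $\mu_i^1$ be the averages of $\psi_i(\alpha_ju)$ and $\psi_i(\alpha_j\beta_iu)$ over the slots $j$ of the channel. Averaging (3) over these slots shows that $\mu_i^1-\mu_i^0\ge\theta$ for some $i$.

In the first state, the length of a list reveals which $\beta_iu$ it holds. So the first reading gives an $m$-sample estimate of every $\mu_i^0$ and $\mu_i^1$. The algorithm chooses $c_\ell$ to maximize the estimated difference. The second reading gives an $m$-sample estimate of $\mu_{c_\ell}^{b_\ell}$. The algorithm guesses $b_\ell$ according to which of the two earlier estimates is closer.

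Apply Hoeffding's inequality to the choice of slots and to the coins. With probability at least $0.99$, all $(2k+1)N$ estimates are within $\theta/10$ of their means. In each channel the two earlier estimates are then at least $0.8\theta$ apart, and the new estimate is within $0.2\theta$ of the correct one. So every bit is guessed correctly. ∎

*Proof of Theorem 2.* Set $B=\lceil k\log(300J)\rceil$ and $N=JB$, and take $m$ from Lemma 4. Set $W=300J(k+2)m^2$ and $L=300m$. Then $D=O_G(J^2\log^3J)$, and Lemma 4 proves the first claim.

For the second claim we choose the emissions and the oracle at random. A bound on the average return then holds for some fixed choice.

*Emissions.* Each reachable state emits its own name. Names are independent and uniform in $[0,1]$, and so almost surely distinct.

*Oracle.* Divide the channels into $J$ blocks of $B$ channels. Draw $\iota\in[k]^N$ uniformly, and draw an independent uniform exponent $e_j\in[L]$ for each slot $j$.

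For $0\le\rho\le J+1$, define the gauge $\alpha^{(\rho)}$ as follows. On slot $j$ of channel $\ell$, it acts by $\beta_{\iota_\ell}^{e_j}$ if $\ell$ lies in one of the first $\rho$ blocks, and by the identity otherwise.

First states have *rank* 0. The rank of a second state is the index of the first block containing a channel with $c_\ell=\iota_\ell$, or $J+1$ if there is none. The decoder $f^{(\rho)}$ maps the name of $s$ to $\alpha^{(\rho)}s$ if $s$ has rank at most $\rho$. It maps everything else to the empty state. The oracle returns $f^{(\rho)}$, where $\rho$ is the largest rank in its input.

A fresh episode is decoded exactly unless its rank exceeds those of all $n$ training episodes. By exchangeability, $g(n)\le1/(n+1)$.

*Ranks grow slowly.* Consider an auxiliary experiment with no oracle. The learner starts with $f^{(0)}$ and receives $f^{(i)}$ just after its first action in episode $i$. With $f^{(0)},\dots,f^{(i)}$ it can find the rank of any collected observation whose rank is at most $i$. So it can reproduce the real experiment as long as each episode $i$ has rank at most $i$. If this fails, it continues arbitrarily.

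The decoders $f^{(0)},\dots,f^{(i-1)}$ do not depend on block $i$ of $\iota$. The first action of episode $i$ is therefore independent of that block, and the rank exceeds $i$ with probability at most $(1-1/k)^B$. Summing over episodes, some rank is too large with probability at most $1/300$.

*The last parity is hidden.* Work in the auxiliary experiment, and suppose episode $J$ has rank $\rho\le J$. Let $\ell$ be the first channel of block $\rho$ with $c_\ell=\iota_\ell$, and write $\beta=\beta_{c_\ell}$. Earlier states occupy at most $J(k+2)m$ slots of this channel. So, except with probability $J(k+2)m^2/W=1/300$, the $m$ slots that the last state occupies in it have never been occupied before.

On this event, condition on $\iota$, the earlier history, the learner's randomness, the positions of all occupied slots, the other bits, and the exponents of all other slots. The bit $b_\ell$ and the $m$ remaining exponents are still independent and uniform. The last state is new, so its name is uniform and independent of them.

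Decoders of index below $\rho$ return the empty state. All other decoders show $c_\ell+1$ copies of $\beta^{e_j+b_\ell}u$ in each of these $m$ slots. Nothing else in the learner's view depends on $b_\ell$. The laws of $(e_j)_j$ and $(e_j+1)_j$ are within $m/L=1/300$ in total variation. So the parity is guessed with probability at most $1/2+1/300$.

Adding the two exceptional events gives the bound $0.51$. ∎

*Proof of Corollary 2.* If $G$ is amenable, apply its mean successively in the $D$ coordinates. Means preserve boundedness and Lipschitz constants, so invariance can be applied one coordinate at a time. Thus $G^D$ is amenable on $\mathcal S_D$, and Corollary 1 applies.

If $G$ is not amenable, take $K=1$, $H=2$, $\varepsilon=0.01$, $\delta=0.1$ and $g(n)=1/n$. The second statement would give expected value at least $0.9\cdot0.95$ after a fixed number of episodes. This contradicts Theorem 2 for large $J$. ∎

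*Proof of Theorem 3.* Let $u$ be the standard basis, and let $\beta_i=I+E_{i,i+1}$, where $E_{i,j}$ is a matrix unit and indices are taken modulo $k$. These matrices generate $\mathrm{SL}_k(\mathbb Z)$. That group contains a free group of rank two, so it has no invariant mean.

The map $\alpha\mapsto\alpha u$ is injective, so every bounded function on $G$ has the form $\psi(\alpha u)$. A mean that is invariant under the generators is invariant under the group. The Hahn–Banach argument of Lemma 3, applied to the generators only, therefore gives (3) for these $\beta_1,\dots,\beta_k$.

Use the environment above with $N=1$, with $m$ from Lemma 4, and with $W=300k(k+2)m^2$. The agent now spells $c\in[k]$ using $H-1$ binary actions, and guesses the bit at step $H$. Intermediate states record the actions so far in the length of a list of zero vectors, held in one extra slot. Lemma 4 still applies. Use random names as before.

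For each $c$, the matrices $\beta_i$ with $i\ne c$ are upper unitriangular after a cyclic reordering of the basis. They generate a nilpotent group, which is amenable. By Følner's criterion, this group has a finite subset $\Gamma_c$ such that the uniform laws on $\Gamma_c$ and $\Gamma_c\beta_i$ are within $1/(300km)$ in total variation for all $i\ne c$.

Draw gauges $\alpha^{(1)},\dots,\alpha^{(k)}$ independently, where $\alpha^{(c)}$ has independent uniform entries from $\Gamma_c$. The decoder $f^{(c)}$ returns the empty state on final states that follow the choice $c$, and returns $\alpha^{(c)}s$ on all other states.

If fewer than $k/2$ distinct choices occur among the final states in its input, the oracle returns $f^{(c)}$ for a uniformly random absent $c$. Otherwise it returns the true decoder. If a policy makes choice $c$ with probability $p_c$, the error is at most
$$\frac2k\sum_{c}p_c(1-p_c)^n\le\frac2{en}\le\frac1n .$$

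With $J<k/2$ episodes the learner never obtains the true decoder, and we may give it all the decoders $f^{(c)}$. Let $c^*$ be its last choice and $b$ the last hidden bit. As before, the slots of the last state are new except with probability $1/300$. The decoder $f^{(c^*)}$ returns the empty state. Every other decoder shows $\alpha_j^{(c)}\beta_{c^*}^{\,b}u$ in the $m$ occupied slots. Changing $b$ changes the joint law of these fewer than $km$ independent values by at most $1/300$. So the expected return is at most $0.51$. ∎

*Proof of Theorem 4.* Train the decoders $f_t$ as in Algorithm 1, with one change to $\texttt{Play}$. Each run starts a fresh copy of $\mathscr A$ and hands it $F_t(x_t)$ at step $t$, where
$$F_1=f_1,\qquad F_t=\gamma_2\cdots\gamma_t\,f_t .$$
To choose $\gamma_t$, perform $m$ more runs at stage $t$. Pick $\gamma_t\in G$ such that $\gamma_tf_t=f_{t-1}$ on the first $t-1$ observations of each of these runs. If no such element exists, take the identity.

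Fix $t\ge2$, and treat the final run as run $m+1$. Given the training up to $f_t$, the first $t-1$ states and observations are independent and identically distributed across these $m+1$ runs. By the first inequality in (2), both $f_{t-1}$ and $f_t$ decode all of them correctly, in their gauges $\alpha_{t-1}$ and $\alpha_t$, except with probability $2(m+1)Kg(n)$. In that case $\alpha_{t-1}\alpha_t^{-1}$ is a valid choice, and the chosen $\gamma_t$ makes $\alpha_{t-1}^{-1}\gamma_t\alpha_t$ fix these states in the first $m$ runs.

Call a run *essential* if the stabilizer of these states in the other $m$ runs does not fix its own first $t-1$ states. Adding the essential runs one at a time shrinks the stabilizer strictly each time. So at most $\Lambda$ runs are essential, and the final run is essential with probability at most $\Lambda/(m+1)$. If neither exceptional event occurs, then $F_t=F_{t-1}$ on the first $t-1$ observations of the final run.

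Now take a union bound over $t\ge2$, and add the probability $Kg(n)$ that $f_T$ errs on the final run. Except with probability
$$T\Big(\frac{\Lambda}{m+1}+2(m+1)Kg(n)\Big)\le\delta,$$
we have $F_t(x_t)=F_T(x_t)=\alpha s_t$ for all $t$, where $\alpha=\gamma_2\cdots\gamma_T\alpha_T$. This gauge is determined by the training. The final run can be coupled with a run in gauge $\alpha$ until the first step where this equality fails, which proves the bound. ∎

## C Examples of Oracles and Groups

**Clustering.** Let $\mathcal S$ be finite and let $G$ be its symmetric group. The oracle of Feng et al. has error at most $g'(n,\delta')$ with probability $1-\delta'$. Giving it one uniformly chosen observation from each episode satisfies Definition 1 with $g(n)\le Hg'(n,\delta')+\delta'$. Every tabular algorithm is correct up to $G$, so Corollary 1 recovers their theorem without label matching. For finite $G$ the mean is an ordinary average, and the rewards need not lie in a countable set.

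**Disentangled factors.** Let $\mathcal S=[k]^D$, and let $G$ permute the coordinates and relabel the values of each coordinate. Factored MDPs with bounded in-degree and an unknown graph form a class closed under $G$. Any algorithm for that class therefore lifts, with no dependence on the $k^D$ states.

The rule $\bar\pi$ is efficient here. Regard the state $y_t$ handed to $\mathscr A$ as part of its action. The rule then draws $\alpha$ uniformly subject to $\alpha f_t(x_i)=y_i$ for all $i<t$, and hands over $y_t=\alpha f_t(x_t)$. To draw $\alpha$, group the coordinates by their pattern of equalities over the first $t-1$ steps. Match coordinates uniformly within each pattern, and complete each partial relabeling uniformly. This takes polynomial time, and $D=1$ covers clustering.

A lossless but entangled code corresponds to all permutations of $\{0,1\}^D$. Consider the one-step task of repeating the first bit of a uniform state. In a uniformly random gauge it needs $\Omega(2^D)$ episodes, because the bit of an unseen state stays nearly unbiased. By the converse after Corollary 1, the same bound holds with such an oracle.

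**Continuous states up to Euclidean motions.** Let $\mathcal S=\mathbb R^D$, and suppose the oracle has rate $g(n)$ in the Euclidean distance. Assume the dynamics are $\lambda$-smooth: shifting the current state by $v$, or translating the next or initial state by $v$, changes the relevant law by at most $\lambda\|v\|$ in total variation. Lipschitz dynamics with Gaussian noise, and Bernoulli rewards with Lipschitz means, have this property.

Take any algorithm that reads states exactly, and add independent noise $\xi_t\sim\mathcal N(0,\sigma^2I)$ to its inputs, with $\sigma\le1$. The result satisfies Definition 2 for $d=\|\cdot\|/\sigma$. In this metric the oracle has rate at most $g(n)/\sigma$.

Given the noise, each transition of the noisy states is within $\lambda(\|\xi_t\|+\|\xi_{t+1}\|)$ of a true transition, in any gauge. The noise therefore changes the law of the actions and rewards by at most $2\lambda T\sigma\sqrt D$. With $\sigma=\min\{1,\varepsilon/(2\lambda HT\sqrt D)\}$, an $\varepsilon$-correct algorithm remains $2\varepsilon$-correct. Corollary 1 then lifts it at polynomial cost whenever the oracle has polynomial sample complexity.
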